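\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\let\eps\varepsilon
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sdif}{Sdiff}
\DeclareMathOperator{\GIF}{GIF}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ind}{ind}

\title{Generalized incompressible flows and generic non-existence of shortest paths}
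\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Ebin and Marsden, a measure-preserving diffeomorphism which is close to the identity in $H^s$, $s>\frac d2+1$, is reached by a regular flow of least action. We prove that just below this exponent the opposite holds throughout the group: on the torus and on the cube, the endpoints of regular minimizers of Brenier's relaxed problem are nowhere dense in the $H^s$ topology. On the cube in dimension $d\ge3$, it follows that an open and dense set of diffeomorphisms cannot be joined to the identity by a shortest path. We also prove that Brenier's problem has no classical solution for the Beltrami flow at any time beyond the critical one.
\end{abstract}

\medskip
\textbf{MS Classification:} 76M30, 58D05, 35Q31.

\section{Introduction}\label{sec-intro}

Let $d\ge2$ and let $\D$ be the flat torus $\T^d:=\R^d/2\Z^d$ or the cube $[0,1]^d$. The velocity $u$ and the pressure $p$ of an ideal fluid filling $\D$ obey Euler's equations
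\begin{equation}\label{euler}
\partial_tu+(u\cdot\nabla)u+\nabla p=0,\qquad \dive u=0,\qquad u\cdot n=0\ \text{ on }\partial\D .
\end{equation}
Arnold \cite{Arn} identified their solutions with geodesics in the group of measure-preserving diffeomorphisms. The corresponding shortest path problem is, for a given diffeomorphism $g$,
\begin{equation}\label{arnold}
\inf\Big\{\E(X):=\frac12\int_0^T\!\!\int_\D|\dot X_t(x)|^2\dd x\dd t\;:\;X_0=\id,\ X_T=g\Big\}.
\end{equation}
We call \emph{classical flow} a path $X$ of measure-preserving diffeomorphisms of $\D$ with $X_0=\id$ and $X\in C^1([0,T];C^{1,\alpha}(\D))$ for some $\alpha>0$. We fix $m\in(\frac d2+1,\infty]$ and speak of an \emph{$H^m$ flow} if $X\in C^1([0,T];H^m(\D))$; the case $m=\infty$ is that of smooth diffeomorphisms. The endpoints of $H^m$ flows form a group $\Sdif^m$.

Brenier \cite{Bre89} relaxed \eqref{arnold} by letting particles split and cross. Let $\Leb$ be the Lebesgue measure on $\D$ and $e_t(\omega):=\omega_t$. The set $\GIF(g)$ of generalized incompressible flows reaching $g$ consists of the positive measures $Q$ on $C([0,T],\D)$ such that ${e_t}_\#Q=\Leb$ for all $t$ and $(e_0,e_T)_\#Q=(\id,g)_\#\Leb$. Brenier's problem
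\begin{equation}\label{brenier}
\val(g):=\min_{Q\in\GIF(g)}\E(Q),\qquad \E(Q):=\frac12\int\!\!\int_0^T|\dot\omega_t|^2\dd t\dd Q(\omega),
\end{equation}
always has a solution. We identify a classical flow with the law of its trajectories, and call it \emph{optimal} if it solves \eqref{brenier}.

\smallskip

How often is the relaxation needed? Ebin and Marsden \cite{EM} solved the two-point problem for \eqref{euler} when $g$ is close to the identity in $H^s$ with $s>\frac d2+1$, and their solutions are optimal by a criterion of Brenier \cite{Bre89}. In the other direction, Shnirelman \cite{Shn85} found diffeomorphisms of the three-dimensional cube for which \eqref{arnold} is not attained. His examples have the form $(h(x_1,x_2),x_3)$, and the argument depends on this product structure. To our knowledge, it was not known whether non-existence holds on any open set. On a complete Hilbert manifold it cannot, since generic points are reached by a minimizing geodesic (Ekeland \cite{Eke}). We refer to \cite[Section 5.2]{KMS} for a survey, and to \cite{DHM}, \cite{SZ} for recent work around the Hopf--Rinow property for fluids.

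The question has also been explored numerically. M\'erigot and Mirebeau \cite{MM}, Benamou, Carlier and Nenna \cite{BCN}, and Thalabard and Bec \cite{TB} computed solutions of \eqref{brenier} when $g$ is the time $T$ map of the Beltrami flow in a square. Brenier's criterion holds up to $T=1$, the time at which the centre of the vortex completes half a turn. Beyond it the computed flows look non-classical.

\smallskip

Our main result is that the relaxation is needed generically. Throughout the paper, unless otherwise stated,
\begin{equation}\label{range}
\frac d2+\frac78<s<\frac d2+1 .
\end{equation}
We prove that \emph{the endpoints of optimal $H^m$ flows are nowhere dense in $\Sdif^m$ for the $H^s$ topology} (Theorem \ref{main}). On the cube with $d\ge3$, it follows that \emph{Arnold's problem has no solution in $\Sdif^m$ for an $H^s$-open and $H^s$-dense set of data} (Theorem \ref{mainarnold}). The upper bound in \eqref{range} cannot be raised, by \cite{EM}. Our second result confirms the numerical picture: \emph{for the Beltrami data, an optimal classical flow exists if and only if $T\le1$} (Theorem \ref{beltrami}).

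Both results come from the fact that an optimal classical flow cannot turn a vortex by more than it has to. Rotate a small ball by a full turn, and interpolate in a thin shell. The cheap way to reach this configuration is to move the shell only. A classical flow, however, must record the turn in its gradient, because a full turn is not contractible in $SO(d)$. For $d=2$ the turn is visible in the winding of pairs of particles and therefore costs energy, as Shnirelman observed \cite{Shn94}. For $d\ge3$ it costs nothing \cite{Shn94}, so no comparison of actions can detect it. The main step of the paper is a reverse Poincar\'e type argument, which shows that for \emph{exact} minimizers, convergence of velocities in $L^2$ and of endpoints in $H^s$ forces the gradients to converge.

\smallskip

Section \ref{sec-class} collects properties of classical minimizers. The convergence of gradients is proved in section \ref{sec-stab}, and generic non-existence in section \ref{sec-gen}. Section \ref{sec-belt} treats the Beltrami flow by means of a uniqueness theorem on the square.

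\section{Classical minimizers}\label{sec-class}

We rescale time so that $T=1$, except in paragraph \ref{par-belt}. The norm of $L^2(0,1)$ is written $\|\cdot\|$. For matrices, $A:B=\tr(AB^T)$, and $(\nabla u)_{ij}=\partial_ju_i$.

The cube is a fundamental domain in $\T^d$ for the reflections $x_i\mapsto-x_i$, and folding $\T^d$ onto it preserves the kinetic action of paths. A classical flow on the cube maps every face to itself, so its velocity extends by reflection to a Lipschitz divergence-free field on $\T^d$.

On the torus, the optimal action is H\"older continuous with respect to the endpoint coupling in the Wasserstein distance \cite[Theorem 1]{Bar}. In particular,
\begin{equation}\label{cont}
g\mapsto\val(g)\ \text{ is continuous for uniform convergence.}
\end{equation}
This also holds on the cube: by reflecting and folding, the extension of $g$ to $\T^d$ has value $2^d\val(g)$.

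For a function $p$ on $[0,1]\times\T^d$ and $\omega\in H^1([0,1],\T^d)$, we set
\[A_p(\omega):=\int_0^1\Big(\frac12|\dot\omega_t|^2-p(t,\omega_t)\Big)\dd t .\]
A \emph{minimizer} of $A_p$ is a path which minimizes $A_p$ among paths in $\T^d$ with the same endpoints. Every generalized incompressible flow satisfies
\begin{equation}\label{null}
\int A_p\dd Q=\E(Q)-\int_0^1\!\!\int_\D p\dd x\dd t .
\end{equation}
The next lemma is the classical counterpart of the optimality conditions of Ambrosio and Figalli \cite{AF09}. We need it for every particle and on the whole time interval.

\begin{lem}\label{opt}
A classical flow $X$ is optimal if and only if there is $p\in C([0,1];C^2(\T^d))$ such that every trajectory $X(x)$, $x\in\D$, is a minimizer of $A_p$. In this case $\ddot X=-\nabla p(t,X)$, and the velocity of $X$ solves \eqref{euler}.
\end{lem}

\begin{proof}
Sufficiency follows from \eqref{null}. Let $X$ be optimal, with velocity $u=\dot X\circ X^{-1}$, extended by reflection in the case of the cube. Let $v$ be a smooth divergence-free field with compact support in $(0,1)\times\T^d$. Composing $X_t$ with the flow of $v(t,\cdot)$ gives $\iint u\cdot(\partial_tv+u\cdot\nabla v)=0$. On the cube this is first obtained for fields commuting with the reflections, and then for all $v$ by symmetrization. Hence \eqref{euler} holds in distributions on $\T^d$, with $-\Delta p=\tr((\nabla u)^2)$. The right-hand side is continuous in time with values in a H\"older space on $\T^d$; for the cube, this is because it is invariant under the reflections. By Schauder estimates $p\in C([0,1];C^2)$, and $p$ has the same invariance. Thus $u$ is $C^1$ on $[0,1]\times\D$ and $\ddot X=-\nabla p(t,X)$.

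Suppose that the trajectory of an interior point $x_0$ is not a minimizer. After folding, there is a better path inside $\D$, which we write as $t\mapsto X_t(x_0+b_t)$ with $b_0=0$. By density we may assume that $b$ is smooth and that $x_0+b$ stays in the interior. Choose a smooth nonzero $\varphi\ge0$, supported so close to $x_0$ that $A_p(X(x+b))<A_p(X(x))$ on its support. Let $\Pi_\eps$ be the measure on paths which moves the fraction $\eps\varphi(x)$ of the mass at $x$ along $x+b$ and leaves the remainder at rest.

The density of $\Pi_\eps$ at time $t$ is $1+\eps f_t$, where $f_t=\varphi(\cdot-b_t)-\varphi$. We have $f_t=\dive v_t$ for a smooth field $v$ vanishing at $t=0,1$ and near $\partial\D$: take $v_t=\nabla\Delta^{-1}f_t$ on the torus and $v_t=-b_t\int_0^1\varphi(\cdot-\lambda b_t)\dd\lambda$ on the cube. Following Moser \cite{Mos}, let $\Phi^\eps_t$ be the flow from $\lambda=0$ to $\lambda=1$ of the field $\eps v_t/(1+(1-\lambda)\eps f_t)$. It sends $(1+\eps f_t)\Leb$ to $\Leb$, it is the identity for $t=0,1$, and $\Phi^\eps=\id+O(\eps)$ in $C^1([0,1]\times\D)$.

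The image $Q_\eps$ of $\Pi_\eps$ under $\beta\mapsto(X_t(\Phi^\eps_t(\beta_t)))_t$ therefore belongs to $\GIF(X_1)$. Since the trajectories of $X$ are critical points of $A_p$,
\[\int A_p\dd Q_\eps=\int_\D A_p(X(x))\dd x+\eps\int_\D\varphi(x)\big[A_p(X(x+b))-A_p(X(x))\big]\dd x+o(\eps).\]
By \eqref{null}, this contradicts optimality. Boundary points follow by continuity.
\end{proof}

For a continuous path $K$ of symmetric matrices and a vector- or matrix-valued path $\xi$, we define
\[q_K(\xi):=\int_0^1\big(|\dot\xi|^2-K\xi:\xi\big)\dd t,\]
and we write $q_K(\cdot,\cdot)$ for the associated bilinear form. Along any trajectory of an optimal classical flow, $J_t:=\nabla X_t(x)$ and $K_t:=\nabla^2p(t,X_t(x))$ satisfy
\begin{equation}\label{jacobi}
\ddot J=-KJ,\qquad q_K\ge0\ \text{ on }H^1_0(0,1),
\end{equation}
because $q_K$ is the second variation of $A_p$. As in Riemannian geometry, minimality becomes strict on a shorter interval.

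\begin{lem}\label{cross}
Let $p\in C([0,1];C^2(\T^d))$, let $\omega$ be a minimizer of $A_p$ and let $[t_1,t_2]\subsetneq[0,1]$ with $t_1<t_2$. Then $\omega$ is the only minimizer on $[t_1,t_2]$ joining $\omega_{t_1}$ to $\omega_{t_2}$. In particular, two minimizers of $A_p$ which meet at $t_1$ and $t_2$ coincide.
\end{lem}

\begin{proof}
Replacing $\omega$ on $[t_1,t_2]$ by another minimizer produces a minimizer on $[0,1]$. It solves $\ddot\omega=-\nabla p(t,\omega)$ and agrees with $\omega$ on an interval. Both claims follow from uniqueness for this equation.
\end{proof}

\begin{lem}\label{strict}
Let $X$ be an optimal classical flow with pressure $p$, and let $\tau\in(0,1)$. Set $\bar X_t:=X_{\tau t}$, $\bar p(t,\cdot):=\tau^2p(\tau t,\cdot)$ and $\bar K^x_t:=\nabla^2\bar p(t,\bar X_t(x))$. There are $\kappa,C>0$ such that, for all $x\in\D$, one has $q_{\bar K^x}(\xi)\ge\kappa\|\dot\xi\|^2$ on $H^1_0$, and
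\begin{equation}\label{convex}
A_{\bar p}(\omega)-A_{\bar p}(\bar X(x))-\dot{\bar X}_1(x)\cdot z\ \ge\ \kappa\|\dot\omega-\dot{\bar X}(x)\|^2-C|z|^2
\end{equation}
whenever $z\in\R^d$ and $\omega$ is an $H^1$ path in $\T^d$ from $x$ to $\bar X_1(x)+z$.
\end{lem}

\begin{proof}
If the first claim fails, there are $x_n\to x$ and $\xi_n\rightharpoonup\xi$ in $H^1_0$ with $\|\dot\xi_n\|=1$ and $q_{\bar K^{x_n}}(\xi_n)\to0$. Then $\int\bar K^x\xi:\xi=1$ and $q_{\bar K^x}(\xi)\le0$. Rescale $\xi$ to $[0,\tau]$ and extend it by zero. The result minimizes the nonnegative form in \eqref{jacobi}, so it solves $\ddot\xi=-K\xi$. It vanishes on $[\tau,1]$, hence everywhere, which is absurd.

Suppose that \eqref{convex} fails for $z=0$ and every $\kappa$. Then there are $x_n\to x$ and $\xi_n$, with $\xi_n(0)=0$ and $\xi_n(1)\in2\Z^d$, such that
\[A_{\bar p}(\bar X(x_n)+\xi_n)-A_{\bar p}(\bar X(x_n))<\tfrac1n\|\dot\xi_n\|^2 .\]
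Since $\bar p$ is bounded, $\xi_n$ is bounded in $H^1$. If $\xi$ is a weak limit, then $\bar X(x)+\xi$ is a minimizer, so $\xi=0$ by Lemma \ref{cross}. Thus $\xi_n\to0$ uniformly and $\xi_n\in H^1_0$ for large $n$. The left-hand side is then $\frac12q_{\bar K^{x_n}}(\xi_n)+o(\|\dot\xi_n\|^2)$, which contradicts the first claim.

For general $z$, put $\tilde\omega_t=\omega_t-tz$. The differential of $A_{\bar p}$ is Lipschitz on $H^1$, and its value at $\bar X(x)$ in the direction $t\mapsto tz$ is $\dot{\bar X}_1(x)\cdot z$. Hence
\[A_{\bar p}(\omega)\ge A_{\bar p}(\tilde\omega)+\dot{\bar X}_1(x)\cdot z-C|z|\big(|z|+\|\dot{\tilde\omega}-\dot{\bar X}(x)\|\big).\]
We conclude by the case $z=0$ and Young's inequality.
\end{proof}

\section{Stability of the deformation gradient}\label{sec-stab}

In this section $d\ge3$. Let $X^n$ be optimal classical flows with velocities $u^n$, let $\gamma$ be a $C^2$ path in the interior of $\D$, and let $r_n\to0$. We blow up along $\gamma$:
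\begin{equation}\label{blowup}
Y^n_t(y):=\frac{X^n_t(\gamma_0+r_ny)-\gamma_t}{r_n},\qquad v^n(t,y):=\frac{u^n(t,\gamma_t+r_ny)-\dot\gamma_t}{r_n}.
\end{equation}
On the torus, flows are lifted to $\R^d$ starting from the identity. In both cases $Y^n$ is a measure-preserving flow with velocity $v^n$, and any given ball lies inside the fluid for large $n$. Property \eqref{jacobi} holds for $J=\nabla Y^n(y)$, with a matrix that we denote by $K^{n,y}$.

The limit will be a linear flow $y\mapsto F_ty$, with velocity $\bar v(t,y):=\dot F_tF_t^{-1}y$. We assume that
\begin{equation}\label{linear}
F_0=I,\quad\det F=1,\quad\ddot F=-\bar KF,\quad q_{\bar K}\ \text{is coercive on }H^1_0,
\end{equation}
where $\bar K$ is continuous and symmetric. No bound on $\nabla Y^n$ or on $K^{n,y}$ is assumed.

\subsection{Averaging the second variation}

We test \eqref{jacobi} with a variation given by an Eulerian field. After integration over the particles, both the pressure and the velocity gradient disappear. Averaged Eulerian variations are also behind the estimates on $\nabla p$ in \cite{Bre99}, \cite{AF08}, and index forms along a single particle appear in the study of conjugate points \cite{Pre}. Here the variation does not vanish at $t=0,1$, and this is compensated by relabelling the particles.

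We drop the index $n$ in this paragraph and write $D_t=\partial_t+v\cdot\nabla$. A matrix field $Z_t(y)$ is called a \emph{test field} if it is continuous on $[0,1]\times\R^d$, compactly supported inside the fluid, of class $C^2$ for $t>0$, and if $\partial_tZ$ and $\nabla Z$ are square integrable.

\begin{lem}\label{identity}
Let $Z$ be a test field such that $Z_1\circ Y_1=\nabla Y_1\,Z_0$, and set
\[\zeta^y_t:=Z_t(Y_t(y)),\qquad\xi^y_t:=\zeta^y_t-\nabla Y_t(y)Z_0(y).\]
Then $\xi^y\in H^1_0$ for almost every $y$, and
\begin{equation}\label{cacc}
\int q_{K^y}(\xi^y)\dd y=\mathcal I(v,Z):=\int_0^1\Big(\int|D_tZ|^2+v\cdot D_t\dive(ZZ^T)\dd y\Big)\dd t .
\end{equation}
\end{lem}

\begin{proof}
Since $Y_t$ preserves measure, $\int\|\dot\zeta^y\|^2\dd y=\iint|D_tZ|^2<\infty$, which gives the first claim. Fix $y$ and let $V=\nabla v(t,Y_t(y))=\dot JJ^{-1}$. By \eqref{jacobi} we have $\dot V=-K-V^2$, whence
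\[(\dot\zeta-V\zeta):(\dot\zeta-V^T\zeta)=|\dot\zeta|^2-K\zeta:\zeta-\frac{\mathrm d}{\mathrm dt}(V\zeta:\zeta).\]
The path $JZ_0(y)$ solves the Jacobi equation and agrees with $\zeta$ at $t=0,1$. Integration by parts gives $q_K(\zeta)=q_K(\xi)+[V\zeta:\zeta]_0^1$, and so
\[q_K(\xi)=\int_0^1(\dot\zeta-V\zeta):(\dot\zeta-V^T\zeta)\dd t .\]
We integrate in $y$ and change variables. It remains to check that, for each $t>0$,
\begin{equation}\label{kin}
\int(D_tZ-\nabla v\,Z):(D_tZ-\nabla v^TZ)\dd y=\int|D_tZ|^2+v\cdot D_t\dive M\dd y,
\end{equation}
where $M=ZZ^T$. The integrand on the left is $|D_tZ|^2-D_tM:\nabla v+M:(\nabla v)^2$. Since $\partial_jv$ is divergence-free in distributions, we have, summing over repeated indices,
\[\int M_{ij}\,\partial_kv_i\,\partial_jv_k=-\int\partial_kM_{ij}\,v_i\,\partial_jv_k .\]
The last two terms of the integrand thus contribute
\[-\int\big(\partial_tM_{ij}\,\partial_jv_i+\partial_kM_{ij}\,\partial_j(v_iv_k)\big)=\int v\cdot D_t\dive M .\qedhere\]
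\end{proof}

Given $\eta\in C^\infty_c(\R^d)$, the field
\begin{equation}\label{model}
\bar Z_t(y):=\eta(F_t^{-1}y)F_t
\end{equation}
satisfies $\partial_t\bar Z+\bar v\cdot\nabla\bar Z=\nabla\bar v\,\bar Z$. Therefore $\mathcal I(\bar v,\bar Z)=0$ by \eqref{kin}.

\subsection{Rough test fields}

To meet the condition $Z_1\circ Y_1=\nabla Y_1Z_0$, we must modify $\bar Z_0$ by a term which, for $s<\frac d2+1$, is not even small in $L^\infty$. We regularize it as time increases, somewhat faster than the heat flow would. This is where $d\ge3$ is used.

\begin{lem}\label{extension}
Let $0<\delta<\frac{d-2}4$ and $\sigma=\frac d2-\delta$. Let $\Xi_n$ be continuous matrix fields, supported in a fixed ball, which tend to $0$ in $H^\sigma(\R^d)$. Assume that $v^n\to\bar v$ in $L^\infty(0,1;L^2_{\rm loc})$. Then, for large $n$, there are test fields $Z^n=\bar Z+U^n$ with $U^n_0=\Xi_n$ and $U^n_1=0$, such that
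\[\partial_tU^n+v^n\cdot\nabla U^n\to0\ \text{ in }L^2((0,1)\times\R^d),\qquad\mathcal I(v^n,Z^n)\to0 .\]
\end{lem}

\begin{proof}
Since $\sigma>1+\delta$, we can choose $\beta$ with
\begin{equation}\label{beta}
2\beta(1+\delta)<1<2\beta\sigma .
\end{equation}
Let $\phi\in C_c^\infty(\R^d)$ have integral one and vanishing moments of orders $1,\dots,d$, and let $\phi_\lambda=\lambda^{-d}\phi(\cdot/\lambda)$. We set
\[U^n_t:=(1-t)\,\phi_\lambda\star\Xi_n,\qquad\lambda:=t^\beta,\qquad\epsilon_n:=\|\Xi_n\|_{H^\sigma}.\]
The Cauchy--Schwarz inequality in Fourier variables gives the first estimate below. The second follows from Plancherel's formula, the bound $|k|^{1+j}|\nabla\hat\phi(k)|\le C|k|^\sigma$, and $\sigma>1$:
\begin{align*}
\|\nabla^jU^n_t\|_{L^\infty}&\le C\epsilon_n\lambda^{-j-\delta}&&(j=0,1,2),\\
\|\nabla^j\partial_tU^n_t\|_{L^2}&\le C\epsilon_n\big(1+t^{-1}\lambda^{\sigma-j}\big)&&(j=0,1).
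\end{align*}
Let $S^n:=Z^n(Z^n)^T-\bar Z\bar Z^T$. For $\epsilon_n\le1$, the Leibniz rule gives
\[\|\nabla^2S^n_t\|_{L^\infty}\le C\epsilon_n\lambda^{-2-2\delta},\qquad\|\partial_t\nabla S^n_t\|_{L^2}\le C\epsilon_n\big(\lambda^{-1-\delta}+t^{-1}\lambda^{\sigma-1-\delta}\big).\]
Integrating in time and using \eqref{beta}, we obtain
\[\|\partial_tU^n\|_{L^2_tL^2_y}+\|\nabla U^n\|_{L^2_tL^\infty_y}+\|\partial_t\nabla S^n\|_{L^1_tL^2_y}+\|\nabla^2S^n\|_{L^1_tL^\infty_y}\le C\epsilon_n .\]
All these fields are supported in a fixed ball, on which $v^n$ is bounded in $L^\infty_tL^2_y$. This gives the first convergence, as well as $\mathcal I(v^n,Z^n)-\mathcal I(v^n,\bar Z)\to0$. Finally, $\mathcal I(v^n,\bar Z)\to\mathcal I(\bar v,\bar Z)=0$.
\end{proof}

\subsection{Convergence of the gradients}

The forms $q_{K^{n,y}}$ are only known to be nonnegative, so the smallness of \eqref{cacc} does not directly control $\xi$. The next lemma shows that it controls the Hessian of the pressure, and coercivity then follows.

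\begin{lem}\label{ode}
Let $K_n$ be continuous and symmetric with $q_{K_n}\ge0$ on $H^1_0$, and let $\ddot J_n=-K_nJ_n$. Suppose that $\zeta_n\to F$ in $H^1(0,1)$, that $\xi_n:=\zeta_n-J_n\in H^1_0$ and that $q_{K_n}(\xi_n)\to0$. Then $J_n\to F$ in $H^1(0,1)$.
\end{lem}

\begin{proof}
Define the finite number
\[\mu_n:=\sup\Big\{\int_0^1(K_n-\bar K):\Psi\dd t\;:\;\Psi\in H^1_0,\ \|\dot\Psi\|\le1\Big\}.\]
Since $H^1(0,1)$ is an algebra,
\begin{equation}\label{compare}
|q_{K_n}(\psi)-q_{\bar K}(\psi)|\le C\mu_n\|\dot\psi\|^2\qquad\text{for }\psi\in H^1_0 .
\end{equation}
For $\Psi$ as in the supremum and $n$ large, $\psi:=\Psi\zeta_n^{-T}$ is bounded in $H^1_0$, uniformly in $n$ and $\Psi$. From $q_{K_n}(J_n,\psi)=q_{\bar K}(F,\psi)=0$ we get
\[\int_0^1(K_n-\bar K):\Psi\dd t=q_{\bar K}(\zeta_n-F,\psi)-q_{K_n}(\xi_n,\psi).\]
The Cauchy--Schwarz inequality for the nonnegative form $q_{K_n}$, together with \eqref{compare}, yields
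\[\mu_n\le C\|\zeta_n-F\|_{H^1}+C\,q_{K_n}(\xi_n)^{1/2}(1+\mu_n)^{1/2}.\]
Hence $\mu_n\to0$. By \eqref{compare} and \eqref{linear}, the forms $q_{K_n}$ are uniformly coercive for large $n$, so $\xi_n\to0$ in $H^1$.
\end{proof}

\begin{prop}\label{stability}
Let $d\ge3$, assume \eqref{range} and \eqref{linear}, and let $B$ be an open ball. Suppose that
\begin{itemize}
\item[(a)] $v^n\to\bar v$ in $L^\infty(0,1;L^2_{\rm loc}(\R^d))$,
\item[(b)] $\int_B\|\dot Y^n(y)-\dot Fy\|^2\dd y\to0$,
\item[(c)] $Y^n_1$ converges to the linear map $F_1$ in $H^s(B)$.
\end{itemize}
Then $\sup_t|\nabla Y^n_t-F_t|\to0$ in measure on $B$.
\end{prop}

\begin{proof}
Let $B'\Subset B$ be an open ball, and take $\eta\in C_c^\infty(B)$ in \eqref{model} with $\eta=1$ on $B'$. Set
\[\Xi_n:=(\nabla Y^n_1)^{-1}\,(\bar Z_1\circ Y^n_1)-\bar Z_0 .\]
The maps $F_1^{-1}Y^n_1$ are injective and converge uniformly to the identity on $B$. By degree theory, the preimage of the support of $\eta$ lies in a fixed compact subset of $B$ for large $n$. So does the support of the continuous field $\Xi_n$.

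Write $s=\frac d2+1-\delta_0$ and $\delta:=(d-1)\delta_0$, so that $\delta<\frac{d-1}8\le\frac{d-2}4$. Since $\det\nabla Y^n_1=1$, the entries of $(\nabla Y_1^n)^{-1}$ are polynomials of degree $d-1$ in $\nabla Y^n_1$. Multiplication is continuous from $H^{d/2-a}\times H^{d/2-b}$ to $H^{d/2-a-b}$ when $a,b>0$ and $a+b<\frac d2$. Therefore $(\nabla Y^n_1)^{-1}\to F_1^{-1}$ in $H^{d/2-\delta}(B)$. Moreover $\bar Z_1\circ Y^n_1\to\eta F_1$ in $H^s(B)$, and this space consists of multipliers of $H^{d/2-\delta}(B)$. Hence $\Xi_n\to0$ in $H^{d/2-\delta}(\R^d)$.

Let $Z^n=\bar Z+U^n$ be given by Lemma \ref{extension}. By the choice of $\Xi_n$, Lemma \ref{identity} applies, and the nonnegative functions $y\mapsto q_{K^{n,y}}(\xi^{n,y})$ tend to $0$ in $L^1$. Next,
\[\zeta^{n,y}_t=\bar Z_t(Y^n_t(y))+U^n_t(Y^n_t(y)).\]
The second term vanishes at $t=1$, and its time derivative tends to $0$ in $L^2(\mathrm dt\,\mathrm dy)$. If $y\in B'$, the first term equals $F_t$ as soon as $Y^n(y)$ is uniformly close to $Fy$. By (b), every subsequence thus has a further subsequence along which, for almost every $y\in B'$,
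\[\zeta^{n,y}\to F\ \text{ in }H^1(0,1),\qquad q_{K^{n,y}}(\xi^{n,y})\to0 .\]
Lemma \ref{ode} gives $\nabla Y^n_t(y)Z^n_0(y)\to F_t$ uniformly in $t$, and $Z^n_0(y)=\zeta^{n,y}_0\to I$. Since $B'$ is arbitrary, the result follows.
\end{proof}

\section{Generic non-existence}\label{sec-gen}

We return to $d\ge2$. Let $\CC$ be the set of $g\in\Sdif^m$ which are reached by an optimal classical flow, and let $\CC^m\subset\CC$ be the set of those reached by an optimal $H^m$ flow.

\subsection{Brenier's problem}

Let $X$ be an optimal $H^m$ flow, let $\tau\in(0,1)$, and let $\bar X$, $\bar p$ be as in Lemma \ref{strict}. We write $\bar u$ for the velocity of $\bar X$. Fix an interior point $x_0$ and set $\gamma:=\bar X(x_0)$ and $F:=\nabla\bar X(x_0)$. Then \eqref{linear} holds, by Lemma \ref{strict}. With $B_4:=B(0,4)$, we have as $r\to0$
\begin{equation}\label{Gr}
G_r(y):=\frac{\bar X_1(x_0+ry)-\gamma_1}r\ \longrightarrow\ F_1y\quad\text{in }C^1(\bar B_4)\text{ and in }H^s(B_4).
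\end{equation}
The $C^1$ convergence is clear. For finite $m'\in(\frac d2+1,m]$, the seminorm of order $m'$ of $G_r$ is $O(r^{m'-1-d/2})$, so the convergence also holds in $H^{m'}(B_4)$.

Let $R_\theta$ be the rotation of angle $\theta$ in the first two coordinates. For $h\in(0,1)$, choose a smooth $\theta_h:[0,\infty)\to[0,2\pi]$ equal to $2\pi$ on $[0,1]$ and to $0$ on $[1+h,\infty)$. The twist
\[k_h(y):=R_{\theta_h(|y|)}\,y\]
is the endpoint of a smooth, compactly supported, measure-preserving flow. It is the identity outside the shell $1<|y|<1+h$. For small $r$ we define $g_{h,r}\in\Sdif^m$ by
\[g_{h,r}(x):=\bar X_1\Big(x_0+r\,k_h\Big(\frac{x-x_0}r\Big)\Big).\]

\begin{prop}\label{obstruction}
Assume \eqref{range}. There is $h_0>0$ such that, for all $h,r\in(0,h_0)$, the map $g_{h,r}$ does not belong to the $H^s$-closure of $\CC$.
\end{prop}

\begin{proof}
Otherwise there are $h_n,r_n\to0$ and optimal classical flows $X^n$ such that $\|X^n_1-g_n\|_{H^s}\le\eps_n$, where $g_n:=g_{h_n,r_n}$. Each $\eps_n$ may be taken as small as we wish in terms of $h_n$ and $r_n$. We write $k_n:=k_{h_n}$.

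\smallskip
\emph{Step 1: the velocities are close.} Let $\Sigma_n:=\{r_n<|x-x_0|<(1+h_n)r_n\}$, which has volume $O(h_nr_n^d)$. The displacement $z_n:=g_n-\bar X_1$ is $O(r_n)$ and vanishes outside $\Sigma_n$. Consider the paths
\[\omega^x_t:=\begin{cases}\bar X_t\big(x_0+R_{t\theta_{h_n}(|x-x_0|/r_n)}(x-x_0)\big)&\text{if }x\in\Sigma_n,\\ \bar X_t(x)&\text{otherwise.}\end{cases}\]
Their law belongs to $\GIF(g_n)$, and $\omega^x-\bar X(x)=O(r_n)$ in $C^1([0,1])$. Expanding $A_{\bar p}$ at $\bar X(x)$ and using \eqref{null}, we get
\[\val(g_n)\le\E(\bar X)+\int_\D\dot{\bar X}_1\cdot z_n\dd x+Ch_nr_n^{d+2}.\]
By \eqref{cont} we may assume that $\E(X^n)=\val(X_1^n)\le\val(g_n)+h_nr_n^{d+2}$. We apply \eqref{convex} to $X^n(x)$, with $z=z_n(x)+O(\eps_n)$, and integrate in $x$. The terms which are linear in $z_n$ cancel, and for $\eps_n$ small enough we are left with
\begin{equation}\label{lagr}
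\int_\D\|\dot X^n(x)-\dot{\bar X}(x)\|^2\dd x\le Ch_nr_n^{d+2}.
\end{equation}
Since $\bar u$ is Lipschitz and $X^n_t$ preserves measure, the same bound holds for $\int_0^1\rho_n\dd t$, where $\rho_n(t):=\int_\D|u^n-\bar u|^2\dd x$. Both velocities solve \eqref{euler}, so the usual relative energy identity gives $|\rho_n'|\le2\|\nabla\bar u\|_{L^\infty}\rho_n$. Consequently
\begin{equation}\label{eul}
\sup_t\rho_n(t)\le Ch_nr_n^{d+2}.
\end{equation}

\emph{Step 2: blow-up.} Define $Y^n$ and $v^n$ by \eqref{blowup}. The same rescaling applied to $\dot{\bar X}$ and $\bar u$ converges locally uniformly to $\dot Fy$ and $\bar v$. Since $h_n\to0$, estimates \eqref{eul} and \eqref{lagr} give conditions (a) and (b) of Proposition \ref{stability} on every ball. On the torus, \eqref{lagr} also shows that the lift of $X_1^n$ is the one close to that of $\bar X_1$. Taking $\eps_n$ small enough, we therefore have
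\begin{equation}\label{top}
\Lip(k_n^{-1})\,\|Y^n_1-G_{r_n}\circ k_n\|_{H^s(B_4)}\to0 .
\end{equation}
Let $\ee$ be a unit vector, $B^-:=B(0,\frac12)$ and $B^+:=B^-+3\ee$. The twist $k_n$ is the identity on both balls, so (c) holds on each of them by \eqref{Gr} and \eqref{top}.

\smallskip
\emph{Step 3: the contradiction for $d\ge3$.} For continuous $f\in H^1(B_4)$, the one-dimensional Sobolev inequality gives
\[\int_{B^-}\sup_{0\le\lambda\le3}|f(y+\lambda\ee)|^2\dd y\le C\|f\|_{H^1(B_4)}^2 .\]
Since $s>2$, this applies to $f_n:=\Lip(k_n^{-1})\nabla(Y_1^n-G_{r_n}\circ k_n)$, and the right-hand side tends to $0$. We combine this with Proposition \ref{stability} on $B^-$ and $B^+$. There are then points $y_n\in B^-$ such that $f_n\to0$ uniformly on the segment $[y_n,y_n+3\ee]$, and $\sup_t|\nabla Y^n_t-F_t|\to0$ at both ends of this segment.

Consider the continuous map
\[N:[0,1]\times[0,3]\to GL_d(\R),\qquad N(t,\lambda):=F_t^{-1}\nabla Y^n_t(y_n+\lambda\ee).\]
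It equals $I+o(1)$ on the three sides $t=0$, $\lambda=0$ and $\lambda=3$. On the fourth side, by \eqref{Gr},
\[N(1,\lambda)=(I+o(1))\,\nabla k_n(y_n+\lambda\ee),\]
uniformly in $\lambda$. For large $n$, the loop $\lambda\mapsto\nabla k_n(y_n+\lambda\ee)$ is thus homotopic to the boundary loop of $N$, and so it is contractible. But, with $y^\perp:=(-y_2,y_1,0,\dots,0)$,
\[\nabla k_h(y)=R_{\theta_h(|y|)}\Big(I+\theta_h'(|y|)\,y^\perp\otimes\frac y{|y|}\Big).\]
The rank-one term is nilpotent and can be scaled down to zero within $GL_d(\R)$. Our loop is therefore homotopic to $R_\theta$, with $\theta$ going from $2\pi$ to $0$. This is the nontrivial element of $\pi_1(SO(d))=\pi_1(GL_d^+(\R))$, a contradiction.

\smallskip
\emph{Step 4: the contradiction for $d=2$.} By (b), there are $a,b\in B^-$, depending on $n$, with $|a-b|\ge\frac14$ and such that $\sup_t|Y^n_t(y)-F_ty|\to0$ for $y\in\{a,b,a+3\ee,b+3\ee\}$. We now use the map
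\[N(t,\lambda):=F_t^{-1}\big(Y^n_t(b+\lambda\ee)-Y^n_t(a+\lambda\ee)\big)\in\R^2\setminus\{0\}.\]
It equals $b-a+o(1)$ on the first three sides. By \eqref{Gr} and \eqref{top}, it equals $k_n(b+\lambda\ee)-k_n(a+\lambda\ee)$ on the fourth, with a relative error $o(1)$. This last loop thus has degree zero. Moving $b$ towards $a$ shows that it is homotopic to $\lambda\mapsto\nabla k_n(a+\lambda\ee)(b-a)$, which has degree $-1$ by the formula for $\nabla k_h$. This is again a contradiction.
\end{proof}

\begin{thm}\label{main}
Let $\D$ be the torus or the cube, $d\ge2$, $m\in(\frac d2+1,\infty]$, and assume \eqref{range}. Endow $\Sdif^m$ with the $H^s$ topology. Every neighbourhood of a point of $\CC^m$ contains a nonempty open set of data for which \eqref{brenier} has no classical solution. In particular, $\CC^m$ is nowhere dense in $\Sdif^m$.
\end{thm}

\begin{proof}
Let $\mathcal U$ be an open set containing the endpoint of an optimal $H^m$ flow $X$. Choose $\tau<1$ such that $\bar X_1=X_\tau\in\mathcal U$, and then fix $h<h_0$. We have
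\[g_{h,r}(x)-\bar X_1(x)=r\,\Psi_r\Big(\frac{x-x_0}r\Big),\qquad\Psi_r:=G_r\circ k_h-G_r .\]
The maps $\Psi_r$ are supported in $B(0,2)$, and they are bounded in $H^s$ by \eqref{Gr}. Hence
\[\|g_{h,r}-\bar X_1\|_{H^s}\le C_h\,r^{1+\frac d2-s}\to0\qquad\text{as }r\to0 .\]
By Proposition \ref{obstruction}, the open set $\mathcal U\setminus\overline\CC$ contains $g_{h,r}$ for small $r$. It follows that every nonempty open set has a nonempty open subset disjoint from $\CC^m$.
\end{proof}

\subsection{Arnold's problem}

We use the approximation theorem of Shnirelman \cite{Shn94} (see also \cite[Section 5]{AF09}), in the following special case. \emph{If $\D$ is the cube, $d\ge3$, and $\Pi\in\GIF(\id)$ has finite action, then there are smooth flows $W^n$ with $W^n_1=\id$, whose laws converge narrowly to $\Pi$, and such that $\E(W^n)\to\E(\Pi)$.}

\begin{lem}\label{nogap}
Let $\D$ be the cube and $d\ge3$. If $X$ solves \eqref{arnold} among $H^m$ flows, or among classical flows, then $X$ is optimal.
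\end{lem}

\begin{proof}
Let $Q\in\GIF(X_1)$ have finite action. We apply Shnirelman's theorem to its image $\Pi$ under $\omega\mapsto(X_t^{-1}(\omega_t))_t$. By Skorokhod's theorem, $W^n$ and $\Pi$ are the laws of random paths which converge uniformly, almost surely. Their time derivatives converge weakly in $L^2$ and the norms converge, so the convergence is strong. Therefore $\E(X\circ W^n)\to\E(Q)$.

The path $X\circ W^n$ may be less regular than $X$. Let $X^\eps$ be the flow obtained by mollifying in time and space, with an even kernel, the reflected velocity of $X$. Then $X^\eps\circ W^n\circ(X^\eps)^{-1}\circ X$ has the same regularity and the same endpoint as $X$. As $\eps\to0$, the mollified velocities converge uniformly, and $\nabla X^\eps$ stays bounded and converges to $\nabla X$ locally uniformly in the open cube. So the action of this competitor tends to $\E(X\circ W^n)$. Hence $\E(X)\le\E(Q)$.
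\end{proof}

Theorem \ref{main} and Lemma \ref{nogap} together give:

\begin{thm}\label{mainarnold}
Let $\D=[0,1]^d$, $d\ge3$, $m\in(\frac d2+1,\infty]$, and assume \eqref{range}. There is a subset of $\Sdif^m$, open and dense for the $H^s$ topology, on which the infimum of \eqref{arnold} over $H^m$ flows is not attained.
\end{thm}

This set is also open for the $H^m$ topology, and dense for every norm weaker than $H^s$.

\begin{rem}[Sharpness of the exponent]
On the torus, for every finite $m>\frac d2+1$, the exponential map of \eqref{euler} is a local diffeomorphism of $H^m$ near the origin \cite{EM}. For small data the velocity and $\nabla^2p$ are uniformly small, so the flow is optimal by Lemma \ref{opt}. Thus $\CC^m$ contains an $H^m$-neighbourhood of the identity, and Theorem \ref{main} cannot hold for any $s>\frac d2+1$.

The same dichotomy holds for Arnold's problem on the cube, in the subgroup of maps whose extension by reflection belongs to $H^m(\T^d)$. This subgroup contains our twists, and by uniqueness the local geodesics of \cite{EM} with symmetric endpoint stay in it. We do not know whether $\CC^m$ is nowhere dense for $s=\frac d2+1$, or for the $L^2$ topology.
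\end{rem}

\section{The square and the Beltrami flow}\label{sec-belt}

In this section $\D$ is a unit square. Let $X$ and $X'$ be classical flows with the same endpoint, and let $W_t:=X_t^{-1}\circ X'_t$. The degree of the loop $t\mapsto W_t(b)-W_t(a)$ is continuous on the connected set of pairs $a\ne b$, and it vanishes for two corners. Hence
\begin{equation}\label{link}
t\mapsto W_t(b)-W_t(a)\ \text{ has degree zero for all }a\neq b .
\end{equation}

\subsection{Uniqueness of classical minimizers}

On the disc, the two rotations by $\pm\pi$ are both optimal \cite{Bre89}. This cannot happen on the square. The proof averages linking numbers, as in the description of the Calabi invariant in \cite{GG}.

\begin{thm}\label{unique}
On the square, two optimal classical flows with the same endpoint coincide.
\end{thm}

\begin{proof}
Let $p$ be the pressure of $X$. By \eqref{null}, Lemma \ref{opt} and continuity, all trajectories of $X'$ are minimizers of $A_p$ too. Suppose that $W_{t_1}(b)=W_{t_2}(b)=a$ with $0\le t_1<t_2<1$. Then $X'(b)$ and $X(a)$ meet at $t_1$ and $t_2$, so they coincide by Lemma \ref{cross}. Each orbit $\Gamma_b:t\mapsto W_t(b)$ is therefore either constant or a Jordan curve.

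Assume that the open set $O$ of points with nonconstant orbit is nonempty. It avoids $\partial\D$, since an edge contains no Jordan curve. Each $W_t$ fixes the complement of $O$ pointwise, and so maps every component $O'$ of $O$ onto itself. The orientation of $\Gamma_b$ is locally constant in $b$; say it is positive on $O'$. The index $\ind(\Gamma_b,\cdot)$ is then nonnegative for $b\in O'$. It equals $1$ on a nonempty open subset of $O'$, because $\Gamma_b\subset O'$ is the boundary of the region it encloses.

Let $w$ be the velocity of $W$, and let $\Theta(z):=z^\perp/(2\pi|z|^2)$, which is odd and locally integrable. Since $W_t$ preserves area,
\[0<\iint_{O'\times O'}\ind(\Gamma_b,a)\dd a\dd b=\int_0^1\!\!\iint_{O'\times O'}\Theta(y-z)\cdot w(t,y)\dd y\dd z\dd t=:L .\]
On the other hand, integrating \eqref{link} over $O'\times O'$ gives
\[0=\int_0^1\!\!\iint_{O'\times O'}\Theta(y-z)\cdot\big(w(t,y)-w(t,z)\big)\dd y\dd z\dd t=2L .\]
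This contradiction shows that $O$ is empty.
\end{proof}

\subsection{Beyond the critical time}\label{par-belt}

The Beltrami flow of \cite{MM} and \cite[Section 6.2]{BCN} is the steady solution of \eqref{euler} given by
\begin{align*}
u(x)&=\big(-\cos(\pi x_1)\sin(\pi x_2),\ \sin(\pi x_1)\cos(\pi x_2)\big),\\
p(x)&=\tfrac12\big(\sin^2(\pi x_1)+\sin^2(\pi x_2)\big).
\end{align*}
We take $\D=[-\frac12,\frac12]^2$, so that $u$ is tangent to the boundary, and denote its flow by $X$.

\begin{thm}\label{beltrami}
Problem \eqref{brenier} with $g=X_T$ has a classical solution if and only if $T\le1$. Likewise, on the cube $\D\times[0,1]^{d-2}$ with $d\ge3$, problem \eqref{arnold} with $g=X_T\times\id$ has a solution among classical flows if and only if $T\le1$.
\end{thm}

\begin{proof}
Since $\nabla^2p\le\pi^2I$, Poincar\'e's inequality shows that for $T\le1$ the action $A_p$ on $[0,T]$ is convex on paths in $\D$ with fixed endpoints. By \eqref{null}, the flows $X$ and $X\times\id$ are then optimal. This is Brenier's criterion \cite{Bre89}.

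Conversely, let $X'$ be an optimal classical flow on $[0,T]$ with $X'_T=X_T$. The map $X_T$ commutes with $R_{\pi/2}$, so $R_{\pi/2}\circ X'\circ R_{\pi/2}^{-1}$ is optimal too. By Theorem \ref{unique}, each $X'_t$ commutes with $R_{\pi/2}$. Hence $X'_t(0)=0$, and $J_t:=\nabla X_t'(0)$ commutes with $R_{\pi/2}$ and has determinant one. Thus $J_t=R_{\theta(t)}$ with $\theta(0)=0$.

In \eqref{jacobi}, the matrix $K=-\ddot JJ^{-1}=\dot\theta^2I-\ddot\theta R_{\pi/2}$ is symmetric, so $\theta(t)=ct$ for some constant $c$. Testing $q_K\ge0$ with $\sin(\pi t/T)I$ gives $|c|T\le\pi$. On the other hand $\nabla X_t(0)=R_{\pi t}$. Taking $a=0$ and $b\to0$ in \eqref{link}, we see that the loop $\nabla W_t(0)=R_{(c-\pi)t}$ has degree zero. Therefore $c=\pi$ and $T\le1$.

For $d\ge3$ we argue as in \cite{Shn85}. A classical solution of \eqref{arnold} is optimal by Lemma \ref{nogap}. Comparison with product flows shows that its action is at most $\val(X_T)$. Its projection on the first two coordinates belongs to $\GIF(X_T)$, so the other components of its velocity vanish. Every horizontal slice then carries a classical flow reaching $X_T$, and almost all of these are optimal. Hence $T\le1$.
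\end{proof}

\begin{rem}
Solutions of the time-discrete multi-marginal problem converge, along subsequences, to solutions of \eqref{brenier} \cite[Section 2]{BCN}. For the Beltrami data with $T>1$, and on the open sets of Theorem \ref{main}, no such limit is a classical flow. Our proofs do not say which singularities occur. In particular, they do not distinguish the splitting of mass from a discontinuous deterministic motion such as a vortex sheet. In dimension two they concern \eqref{brenier} only, since the values of \eqref{arnold} and \eqref{brenier} may then differ.
\end{rem}

\end{document}
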